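\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\psdrk}{rk_{psd}}
\DeclareMathOperator{\boolrk}{rk_{\vee}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}

\begin{document}

\title[Support-based lower bounds at bounded rank]{Support-based lower bounds for the nonnegative rank of a matrix of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Theis showed that a lower bound on positive semidefinite rank which uses only the support of a matrix cannot exceed its rank. We show that nonnegative rank behaves very differently. For every $\epsilon>0$ there are nonnegative $(n\times n)$-matrices of bounded rank and bounded positive semidefinite rank whose support has Boolean rank at least $2^{(\log n)^{1/2-\epsilon}}$.

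This gives total functions on $N$ bits whose nondeterministic communication complexity is constant for quantum protocols and at least $N^{1/2-\epsilon}$ for classical ones. The same functions have bounded-error randomized protocols of cost $O(\log^2N)$.
\end{abstract}
\maketitle

\section{Introduction}

Matrices are real unless we say otherwise, and logarithms are to base~$2$. Let $S$ be a nonnegative matrix. Its \textit{nonnegative rank} $\rk_+(S)$ is the least number of nonnegative rank-one matrices which sum to~$S$. Its \textit{positive semidefinite rank} $\psdrk(S)$ is the least order of positive semidefinite matrices $A_i,B_j$ with $S(i,j)=\tr A_iB_j$. The \textit{support} of~$S$ is the set of positions of its non-zero entries. The \textit{Boolean rank} of the support, denoted by $\boolrk(S)$, is the least number of rectangles $I\times J$ whose union is the support.

The two factorization ranks govern the sizes of linear and semidefinite formulations of polytopes~\cite{Yan,GPT}. The best lower bound on $\rk_+(S)$ which can be read off from the support is $\boolrk(S)$; see~\cite{FKPT}. Lee and Theis~\cite{LT} proved that the best such bound on $\psdrk(S)$ is the least rank of a matrix with the same support, the \textit{nondeterministic rank} of de~Wolf~\cite{dW}. They contrasted this with the fact that matrices of rank~3 have unbounded Boolean rank~\cite{CR}. This contrast calls for a quantitative form.

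\begin{question*}
If the support of an $(n\times n)$-matrix gives only a constant lower bound on its positive semidefinite rank, how large a bound can it give on its nonnegative rank?
\end{question*}

Slack matrices of polygons give a bound of order $\log n$. The much larger Boolean ranks in \cite{dW,FMPTW,KSZ} belong to matrices whose rank grows with~$n$. At bounded rank there is an obstacle, namely fingerprinting (cf.~\cite{CLV}). Suppose that the entries are inner products of vectors in $\ZZ^r$ whose coordinates have $(\log n)^{O(1)}$ bits. Then each non-zero entry stays non-zero modulo some prime $p\le(\log n)^{O(1)}$, and the entries which are non-zero modulo~$p$ are covered by $p^r$ rectangles. So the Boolean rank is polylogarithmic. We know of no published family of bounded rank for which it is larger.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is an $r$ such that for all sufficiently large~$n$ there is a nonnegative $(n\times n)$-matrix $S$ with
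\[
  \rk(S)\le r,\qquad \psdrk(S)\le r,\qquad \boolrk(S)\ge 2^{(\log n)^{1/2-\epsilon}}.
\]
Moreover, membership in the support of $S$ has a public-coin bounded-error protocol of cost $O_\epsilon((\log\log n)^2)$.
\end{theorem}

Up to additive constants, the logarithms of the Boolean rank and of the nondeterministic rank are the classical and the quantum nondeterministic communication complexity~\cite{dW}. With $N=\log n$, the theorem separates these by $N^{1/2-\epsilon}$ versus $O(1)$.

The closest earlier work is by G\"o\"os, Harms, Richter and Sofronova~\cite{GHRS}. They use discrepancy to show that point-line incidence on $N$-bit integers, whose negation has nondeterministic rank at most~3, has randomized complexity $\Theta(\log N)$. They ask whether bounded nondeterministic rank is compatible with randomized complexity $N^{\Omega(1)}$. Theorem~\ref{thm:main} answers the nondeterministic counterpart of that question. By its last sentence, our matrices are easy for randomized protocols, so their Boolean rank cannot be established by discrepancy or by any other lower bound for such protocols.

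Instead, we let the argument adapt to the rectangle. We show that every large rectangle determines an integer~$q$ of moderate size such that, to find a zero in the rectangle, it is enough to solve a congruence modulo~$q$. Only then do we select number fields in which the prime factors of~$q$ have large residue fields, and we solve the congruence there.

\section{Unit distances}

Our matrices come from the indefinite quadratic form
\[
  \Phi(x,y)=x_1y_1+\dots+x_my_m \qquad\text{on } \RR^{2m}.
\]
Call $z,z'$ a \textit{unit pair} if $\Phi(z-z')=1$. In Euclidean space the unit-distance graph has finite chromatic number. For indefinite forms it can be infinite, as Davies~\cite{Dav} showed. We prove a quantitative density theorem of this kind.

\begin{theorem}\label{thm:unit}
Let $k\ge1$ be an integer and $m=4k^2+3$. There is a constant $C$ such that for every sufficiently large integer~$b$ there are points $z_1,\dots,z_n\in\RR^{2m}$, not necessarily distinct, with $\log n\le Cb^{2k+3}$ and the following properties.
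\begin{enumerate}[(a)]
\item Every set of at least $2^{-b^k}n$ indices contains $i,j$ with $\Phi(z_i-z_j)=1$.
\item Two players holding $i$ and $j$ can decide whether $\Phi(z_i-z_j)=1$, with public coins and error at most $1/3$, by exchanging $C\log^2 b$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T(i,j):=1-\Phi(z_i-z_j)$. Expanding the form, we can write $T(i,j)=u_i^\top v_j$ with $u_i,v_j\in\RR^{2m+2}$. Put
\[
  S(i,j):=T(i,j)^2=\tr(u_iu_i^\top\, v_jv_j^\top).
\]
Then $\psdrk(S)\le 2m+2$ and $\rk(S)\le(2m+2)^2$. The diagonal belongs to the support. If a rectangle $I\times J$ lies in the support, then $I\cap J$ contains no unit pair, so the rectangle contains fewer than $2^{-b^k}n$ diagonal positions. Hence $\boolrk(S)\ge2^{b^k}$.

Now fix $k$ with $k/(2k+3)>1/2-\epsilon$. For a prescribed order~$n$, take the largest $b$ with $Cb^{2k+3}\le\log n$, and repeat rows and columns as necessary. The protocol is given by~(b).
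\end{proof}

\section{Proof of Theorem~\ref{thm:unit}}

We first state three lemmas and deduce part~(a) from them. We then prove the lemmas, and finally part~(b). We write $\TT=\RR/\ZZ$ and $e(\theta)=e^{2\pi i\theta}$. For a vector with entries in~$\TT$, $\|\cdot\|$ is the largest distance of an entry from~$0$. We put $[L]:=\{0,\dots,L-1\}$.

The first lemma produces the modulus. Let $\Phi_0(x,y)=x_1y_1+x_2y_2+x_3y_3$ on~$\ZZ^6$. Let $s$ be a positive integer and $t$ a power of two, and divide $[0,L)^6$ into $t^6$ half-open cubes of side $L/t$. An \textit{$(s,t)$-cell} is a non-empty intersection of one of these cubes with a coset of $s\ZZ^6$ in~$\ZZ^6$. We regard the pair $(s,t)$ as part of the cell. Given $\kappa>0$, a cell~$Q$ is \textit{extremal} for a non-empty set $A\subseteq[L]^6$ if it maximizes
\[
  (st)^{-\kappa}\,|A\cap Q|/|Q|
\]
among all cells. The maximum exists, since this quantity is at most $(st)^{-\kappa}$.

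\begin{lemma}\label{lem:cell}
There are absolute constants $\kappa\in(0,1)$ and $\ell_0$ with the following property. Suppose that the same $(s,t)$-cell is extremal for $A$ and for~$A'$, and that $\ell:=L/(st)\ge\ell_0$. Then for every integer $w$ with $|w|\le\ell$ there are $a\in A$ and $a'\in A'$ with $\Phi_0(a-a')=s^2w$.
\end{lemma}

Results in which the differences of a dense set of integer points represent the multiples of some modulus are due to Magyar~\cite{Mag}, Bj\"orklund and Bulinski~\cite{BB}, and Fish~\cite{Fish}. We need a version for two sets in which the modulus is polynomial in the inverse density.

The second lemma solves the congruence. Let $K$ be a number field of degree~$d$, and fix a basis $\omega_1,\dots,\omega_d$ of its ring of integers~$\OO_K$. For an element of $\OO_K$ or of the matrix ring $M_2(\OO_K)$, let $|\cdot|_1$ be the sum of the absolute values of its coordinates. The basis is \textit{$B$-bounded} if $d$, $|1|_1$ and all $|\omega_i\omega_j|_1$ are at most~$B$. Recall that a prime $p$ is \textit{inert} in~$K$ if $\OO_K/p\OO_K$ is a field, which then has $p^d$ elements.

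\begin{lemma}\label{lem:move}
Let $B\ge2^{20}$ be an integer, let $\eta>0$, and let $\OO_K$ have a $B$-bounded basis. Let $q=q'q''\le B$ with $\gcd(q',q'')=1$. Suppose that every prime $p\mid q'$ is inert in~$K$ and satisfies $p^{-d}\le\eta$. Let $g_0\in[q]$ be divisible by~$q''$ and coprime to~$q'$. Then there is a random matrix $\Delta\in M_2(\OO_K)$ such that
\begin{enumerate}[(i)]
\item we always have $|\Delta|_1\le B^{160}$ and $\det\Delta=g^2$ for some integer $g\equiv g_0\pmod q$ with $|g|\le B^{160}$;
\item for every additive homomorphism $\chi\colon M_2(\OO_K)\to\TT$, the number $\EE\,e(\chi(\Delta))$ is within $O(\eta+1/B)$ of the real interval $[0,1]$.
\end{enumerate}
The implied constant is absolute.
\end{lemma}

Property (ii) is the positivity condition from the theory of van der Corput sets of Kamae and Mend\`es France~\cite{KM}. The third lemma supplies the fields.

\begin{lemma}\label{lem:fields}
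Let $b\ge2$ and $\lambda$ be integers, and let $d\ge18b$ be a prime with $18bd\le2^\lambda$. There is a set $\KK$ of at most $b\lambda$ fields $K\subset\RR$ of degree~$d$, each with a $2^{9d\lambda}$-bounded basis, such that the following holds. For every non-empty set $\Pi$ of primes in $(18bd,2^\lambda]$ there is a $K\in\KK$ in which all but at most $|\Pi|/b$ primes of~$\Pi$ are inert.
\end{lemma}

\subsection{The points, and part (a)}\label{ssec:points}
In this subsection, implied constants may depend on~$k$, and $b$ is large. With $\kappa$ from Lemma~\ref{lem:cell}, put
\[
  \rho:=b^k,\quad c:=\lceil4/\kappa\rceil,\quad p_0:=648\,b^{k+1},\quad \sigma:=(p_0!)^{c\rho},\quad B:=2^{324\,c\,b^{k+1}}.
\]
For $j=1,\dots,k$, let $\lambda_j:=cb^j$, and choose a prime $d_j$ between $18b^{k-j+1}$ and $36b^{k-j+1}$. Then $18bd_j\le p_0\le2^{\lambda_j}$. Lemma~\ref{lem:fields} with parameters $b,\lambda_j,d_j$ gives a set $\KK_j$ of fields with $B$-bounded bases.

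We introduce $k^2$ \textit{slots}, $k$ of each type $j=1,\dots,k$. For a slot $h$ of type~$j$, write $\KK(h):=\KK_j$. The group
\[
  \Gamma:=\bigoplus_h\ \bigoplus_{K\in\KK(h)}M_2(\OO_K)
\]
is free abelian of rank $R\le4k\sum_jd_jb\lambda_j=O(b^{k+2})$. We identify it with $\ZZ^R$ by means of the chosen bases. Our index set is $\Omega\times\Xi$, where
\[
  \Omega:=[B^{322}\sigma^2]^6,\qquad \Xi:=[B^{162}]^R\subset\Gamma.
\]
As $\log B=O(b^{k+1})$ and $\log\sigma=O(b^{2k+1}\log b)$, its size~$n$ satisfies $\log n=O(b^{2k+3})$.

Choose algebraically independent real numbers $\tau_{h,K}$, and for each $K$ an injection $\iota\colon M_2(\OO_K)\to\ZZ$. For $\xi=(\xi_{h,K})\in\Xi$ define real $(2\times2)$-matrices
\[
  X_h(\xi):=\sum_{K\in\KK(h)}\xi_{h,K},\qquad
  Y_h(\xi):=\sum_{K\in\KK(h)}\iota(\xi_{h,K})\begin{pmatrix}1&\tau_{h,K}\\ \tau_{h,K}&\tau_{h,K}^2\end{pmatrix}.
\]
The point with index $(a,\xi)$ is $\sigma^{-1}\bigl(a,(X_h(\xi))_h,(Y_h(\xi))_h\bigr)\in\RR^{2m}$. On this space we use the form $\Phi_0(a)+\sum_h\det X_h+\sum_h\det Y_h$, which is $\Phi$ up to the order and the signs of the coordinates.

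We claim that $(a,\xi)$ and $(a',\xi')$ give a unit pair if and only if both of the following hold:
\begin{gather}
  \text{for each slot $h$, we have $\xi_{h,K}\ne\xi'_{h,K}$ for at most one $K$;}\label{eq:one}\\
  \Phi_0(a-a')+\sum_h\det\bigl(X_h(\xi)-X_h(\xi')\bigr)=\sigma^2.\label{eq:two}
\end{gather}
Indeed, with $\delta_K:=\iota(\xi_{h,K})-\iota(\xi'_{h,K})$, the Cauchy--Binet formula gives
\[
  \det\bigl(Y_h(\xi)-Y_h(\xi')\bigr)=\sum_{\{K,K'\}}\delta_K\delta_{K'}(\tau_{h,K}-\tau_{h,K'})^2.
\]
Both sides of \eqref{eq:two} are algebraic numbers, so the claim follows by comparing coefficients in the $\tau_{h,K}$. The matrices $Y_h$ are needed only for part~(b). Testing Hamming distance by a determinant is an idea from~\cite{GHIS}.

\begin{proof}[Proof of Theorem~\ref{thm:unit}(a)]
Let $A\subseteq\Omega\times\Xi$ have density at least $2^{-\rho}$, and let $A_\xi\subseteq\Omega$ be its fiber over~$\xi$.

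\textit{The modulus.}
Put $W:=2^{(\rho+1)/\kappa}$, so that $W^2\le2^{c\rho}$. At least a fraction $2^{-\rho-1}\ge1/W$ of the fibers have density at least $2^{-\rho-1}$. For such a fiber, comparison with the $(1,1)$-cell shows that an extremal cell has $st\le W$. There are at most $W^8$ cells with $st\le W$. Hence there is a set $\Xi'\subseteq\Xi$ of density at least $W^{-9}\ge2^{-5c\rho}$ such that one $(s,t)$-cell, with $st\le W$, is extremal for all $A_\xi$ with $\xi\in\Xi'$. Put $q:=s^2\le2^{c\rho}$.

\textit{The fields.}
Since $p_0>2^c$, fewer than $\rho=b^k$ prime factors of~$q$ exceed~$p_0$. Each of them lies in $(2^{cb^{j-1}},2^{cb^j}]$ for exactly one $j\in\{1,\dots,k\}$, and we say that it has type~$j$. A prime of type~$j$ satisfies $p^{-d_j}\le2^{-18c\rho}$. Apply the property of $\KK_j$ to the prime factors of type~$j$, then to those which are not inert in the field obtained, and so on. After at most $k$ steps none is left. We therefore have a factorization into pairwise coprime integers
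\[
  q=q_0\prod_hq_h,
\]
where $q_0$ has only prime factors at most~$p_0$, and for each slot with $q_h>1$ the prime factors of $q_h$ have the type of~$h$ and are all inert in one field $K_h\in\KK(h)$. Note that $\sigma$ is divisible by $q_0$ and coprime to every~$q_h$.

\textit{The congruence.}
If $q_h=1$, let $\Delta_h:=0$. Otherwise, let $\Delta_h$ be given by Lemma~\ref{lem:move} for the field $K_h$, with $q'=q_h$, $g_0\equiv\sigma\pmod{q_h}$ and $g_0\equiv0\pmod{q/q_h}$. Take these matrices independent. Let $\Delta\in\Gamma$ have component $\Delta_h$ at $(h,K_h)$ and $0$ elsewhere. Checking modulo $q_0$ and modulo each~$q_h$, we see that always
\begin{equation}\label{eq:cong}
  \sum_h\det\Delta_h\equiv\sigma^2\pmod q.
\end{equation}
For every homomorphism $\chi\colon\Gamma\to\TT$, the number $\EE\,e(\chi(\Delta))$ is a product of $k^2$ numbers in the unit disc, each within $O(2^{-18c\rho})$ of $[0,1]$. Its real part is thus at least $-\eta'$, where $\eta'=O(2^{-18c\rho})$.

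View $\Xi'$ as a subset of the finite group $G:=\Gamma/(B^{162}+B^{160})\Gamma$. Let $f$ be its indicator function and $\gamma$ its density in~$G$. Then $\gamma\ge2^{-5c\rho}(1+B^{-2})^{-R}\ge2^{-5c\rho-1}$. For uniform $x\in G$, Parseval's identity gives
\[
  \EE\,f(x)f(x+\Delta)=\sum_{\chi\in\widehat G}|\hat f(\chi)|^2\operatorname{Re}\EE\,e(\chi(\Delta))\ge\gamma^2-\eta'\gamma>0.
\]
So there are $\xi,\xi'\in\Xi'$ whose difference equals a value of~$\Delta$ in~$G$. The coordinates of $\Delta$ are at most $B^{160}$ in absolute value, so this equality also holds in~$\Gamma$. In particular, \eqref{eq:one} holds and $X_h(\xi)-X_h(\xi')=\Delta_h$.

\textit{The equation.}
By \eqref{eq:cong} we have $\sigma^2-\sum_h\det\Delta_h=s^2w$ for an integer $w$, and
\[
  |w|\le\sigma^2+k^2B^{320}\le B^{321}\sigma^2\le B^{322}\sigma^2/(st).
\]
Lemma~\ref{lem:cell} yields $a\in A_\xi$ and $a'\in A_{\xi'}$ with $\Phi_0(a-a')=s^2w$. This is~\eqref{eq:two}.
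\end{proof}

\subsection{Extremal cells}
We use the large sieve inequality~\cite{MV} in the following form. If points $\theta_i\in\TT$ have mutual distances at least~$\delta$, then the matrix $(e(\theta_iy))_{i,\,y\in[M]}$ has squared operator norm at most $M+1/\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Implied constants in this proof are absolute, and they do not depend on $\kappa\le1/20$. After a translation and division by~$s$, the cell becomes a box $Q=\prod_{i=1}^6[\ell_i]$ with $\ell_i\in\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$. Let $f$ and $f'$ be the indicator functions of the resulting subsets of~$Q$, scaled to have mean~$1$. For independent uniform $a,a'\in Q$ put
\[
  E(\theta):=\EE\,f(a)f'(a')\,e(\theta\Phi_0(a-a')),
\]
and let $E_1(\theta)$ be the same expression with $f=f'=1$. We must show that $\int_\TT E(\theta)e(-\theta w)\,d\theta\ne0$.

We first treat $E_1$. Choose coprime integers $y_1,y_2\in[\ell/4,\ell/2]$ and integers $x_3,y_3$ of absolute value at most $\ell/10$. For large $\ell$, the number of choices is at least a constant times~$\ell^4$. The equation $x_1y_1+x_2y_2=w-x_3y_3$ has an integer solution with $|x_1|\le y_2/2$. Since $|w-x_3y_3|\le\ell^2/50$, it has $|x_2|\le\ell/2$. Every vector whose coordinates are at most $\ell/2$ in absolute value equals $a-a'$ with probability at least a constant times $\ell^{-6}$. Therefore $\int_\TT E_1(\theta)e(-\theta w)\,d\theta\ge c_0\ell^{-2}$ with an absolute $c_0>0$. It remains to prove
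\begin{equation}\label{eq:goal}
  \int_\TT|E-E_1|<c_0\ell^{-2}.
\end{equation}

By Dirichlet's theorem, $\theta=h/s'+\beta$ with $\gcd(h,s')=1$, $1\le s'\le4\ell$ and $|\beta|\le1/(4\ell s')$. Take the least such $s'$, and put $H=H(\theta):=s'(1+\ell^2|\beta|)\le5\ell$. The set where $H\le X$ has measure at most
\begin{equation}\label{eq:measure}
  \sum_{s'\le X}s'\cdot\frac{2X}{s'\ell^2}\le\frac{2X^2}{\ell^2}.
\end{equation}

Let $x,x'\in[\ell_i]$. If they are incongruent modulo~$s'$, then $\|\theta(x-x')\|\ge1/(8\ell)$. If they are congruent, then $\|\theta(x-x')\|=|\beta|\,|x-x'|$. For a given~$x$, the number of $x'$ with $\|\theta(x-x')\|<1/(8\ell)$ is thus at most
\[
  1+\frac2{s'}\min\Bigl(\ell,\frac1{8\ell|\beta|}\Bigr)=O(\ell/H).
\]
So $[\ell_i]$ splits into $O(\ell/H)$ classes, in each of which the points $\theta x$ have mutual distances at least $1/(8\ell)$. By the large sieve, the matrix $(e(-\theta xy))_{x\in[\ell_i],\,y\in[\ell_j]}$ has norm $O(\ell/\sqrt H)$. Up to factors of modulus~$1$ on its rows and columns, the matrix $(e(\theta\Phi_0(a-a')))_{a,a'}$ is a tensor product of six such matrices. Hence, for any functions $F,F'$ on~$Q$,
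\begin{equation}\label{eq:bilinear}
  \bigl|\EE\,F(a)F'(a')e(\theta\Phi_0(a-a'))\bigr|=O(H^{-3})\,\max|F|\,\max|F'|.
\end{equation}

For a power of two~$t'$, the $(ss',tt')$-cells induce a partition of~$Q$. Let $\bar f,\bar f'$ be obtained from $f,f'$ by averaging over its parts. Extremality gives
\[
  0\le\bar f,\bar f'\le(s't')^\kappa.
\]
Two points of one part are congruent modulo~$s'$ and differ by at most $\ell/t'$ in each coordinate. So $e(\theta\Phi_0(a-a'))$ varies by $O(|\beta|\ell^2/t')=O(H/t')$ on a product of two parts. As $f$ and $f'$ are nonnegative with mean~$1$, replacing them by $\bar f$ and $\bar f'$ changes $E(\theta)$ by $O(H/t')$.

Taking $H^4\le t'<2H^4$ and using \eqref{eq:bilinear}, we get $|E(\theta)|=O(H^{-3+10\kappa})=O(H^{-5/2})$. The same bound holds for~$E_1$. Let $X$ be a power of two. By \eqref{eq:measure} and a dyadic summation, the set where $H>X$ contributes $O(X^{-1/2}\ell^{-2})$ to~\eqref{eq:goal}.

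Where $H\le X$, take $t'=X^4$ instead. Then $\bar f\le X^{5\kappa}$ and $\bar f$ has mean~$1$, so $\EE|\bar f-1|\le2(X^{5\kappa}-1)$, and likewise for $\bar f'$. Thus $|E-E_1|=O(X^{-3}+X^{5\kappa}-1)$ on this set. Altogether,
\[
  \ell^2\int_\TT|E-E_1|=O\bigl(X^{-1/2}+X^2(X^{5\kappa}-1)\bigr).
\]
Choosing first $X$ large and then $\kappa$ small gives~\eqref{eq:goal}.
\end{proof}

\subsection{The random matrix}
Lemma~\ref{lem:move} rests on the following rounding statement. The \textit{coefficients} of an affine map $P$ on $\ZZ^d$ are $P(0)$ and the values of its linear part on the unit vectors.

\begin{lemma}\label{lem:affine}
Let $M\ge2$ and $L\ge2dM^2$ be integers, and let $\delta<1/(4dM^3)$. Let $P\colon\ZZ^d\to\TT^D$ be affine, with $\|P\|\le\delta$ on a subset of $[L]^d$ of density at least $2/M$. Then there is a positive integer $r<M$ such that all coefficients of $rP$ have norm at most $3dML\delta$.
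\end{lemma}

\begin{proof}
Let $\Lambda$ be the linear part of~$P$. A translate of the given subset by a vector in $[M]^d$ occupies at least a fraction $2/M-dM/L>1/M$ of $[L]^d$. Among $M$ such translates, two must meet. So among any $M$ vectors of $[M]^d$ there are two, $w$ and $w'$, with $\|\Lambda(w-w')\|\le2\delta$.

Apply this to the multiples of the $i$th unit vector. It follows that the image of that vector under $\Lambda$ is within $2\delta$ of a point $\gamma_i\in\TT^D$ of order less than~$M$. Let $G_i$ be the group generated by $\gamma_1,\dots,\gamma_i$. We show by induction that $|G_i|<M$.

If $|G_{i-1}|<M$, then $|G_i|<M^2$, so distinct elements of $G_i$ have distance more than $M^{-2}$. Every element of $G_i$ has the form $\sum_{j\le i}w_j\gamma_j$ with $w_j\in[M]$. If there were $M$ distinct elements, the first paragraph would give two at distance at most $2\delta+2\delta dM<M^{-2}$, a contradiction.

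Take $r:=|G_d|$. The linear coefficients of $rP$ have norm at most $2M\delta$. Evaluating at a point of the given subset, we get $\|rP(0)\|\le M\delta+2M\delta dL$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Put $L:=B^{12}$ and $J:=B^{110}$. Let $u=(u_1,u_2,u_3)\in\OO_K^3$ have independent uniform coordinates in $[L]$, and let
\begin{equation}\label{eq:V}
  V(u):=\begin{pmatrix}1&u_1+u_3\\0&1\end{pmatrix}+u_2\begin{pmatrix}u_1&u_1u_3\\1&u_3\end{pmatrix}.
\end{equation}
Then $\det V(u)=1$ and $|V(u)|_1\le B^{42}$. Independently of~$u$, let $\nu$ be the difference of two independent uniform elements of $[J]$. We define
\[
  \Delta:=(g_0+q\nu)\,V(u).
\]
Property~(i) is clear. For~(ii), let
\[
  F(\theta):=\EE\,e(\nu\theta)=\Bigl(\frac{\sin\pi J\theta}{J\sin\pi\theta}\Bigr)^2.
\]
We have $0\le F\le1$, and $F(\theta)\le B^{-2}$ if $\|\theta\|>B/J$. Moreover, $F$ has total variation $O(1)$ on~$\TT$, because $|F'(\theta)|=O(J)\min(1,(J\|\theta\|)^{-2})$. Averaging over~$\nu$ gives
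\begin{equation}\label{eq:coef}
  \EE\,e(\chi(\Delta))=\EE\,e\bigl(g_0\chi(V(u))\bigr)\,F(P(u)),\qquad P(u):=q\chi(V(u)).
\end{equation}
If $\|P(u)\|\le B/J$ has probability less than $1/B$, then \eqref{eq:coef} is $O(1/B)$ and we are done. So assume the contrary.

\textit{Step 1: $\chi$ is close to a homomorphism of small order.}
The map $P$ is affine in each of $u_1,u_2,u_3$. For at least a fraction $1/(2B)$ of the pairs $(u_1,u_2)$, Lemma~\ref{lem:affine} applies in the variable $u_3$, with $M=4B$ and $\delta=B^{-109}$. For at least a fraction $1/(8B^2)$ of all pairs it returns the same integer~$r_1$. The coefficients of $r_1P$ with respect to $u_3$ form a map of $(u_1,u_2)$ into $\TT^{d+1}$, which is affine in each variable and small on these pairs.

We repeat the argument for this map in the variable~$u_2$, with $M=32B^2$. It returns the same integer $r_2$ for at least a fraction $1/(512B^4)$ of the values of~$u_1$. Finally, we apply the lemma in the variable~$u_1$, with $M=1024B^4$, and obtain~$r_3$. In all three rounds we have $2dM^2\le L$, $4dM^3\le B^{15}$ and $3dML\le B^{18}$. The bounds on the coefficients are therefore $B^{-91}$, $B^{-73}$ and $B^{-55}$ in turn, and the hypotheses of the lemma hold each time. Thus, with $r:=r_1r_2r_3\le B^8$, all coefficients of $rP$, as a polynomial in the $3d$ coordinates of~$u$, have norm at most $B^{-55}$.

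Let $\phi_{11},\phi_{12},\phi_{21},\phi_{22}\colon\OO_K\to\TT$ be the restrictions of $rq\chi$ to the four matrix entries. By \eqref{eq:V}, the coefficients of $rP$ include all of
\[
  \phi_{12}(\omega_i),\qquad \phi_{21}(\omega_i),\qquad \phi_{11}(\omega_i\omega_j),\qquad \phi_{22}(\omega_i\omega_j).
\]
As $|1|_1\le B$, it follows that $rq\chi$ has norm at most $B^{-54}$ on each of the $4d$ basis matrices. So we can write $\chi=\chi_0+\chi_1$ modulo~$1$, where $rq\chi_0=0$ and $\chi_1$ is a real-valued homomorphism with $|rq\chi_1|\le B^{-54}$ on the basis matrices. In particular, $|q\chi_1(V(u))|\le B^{-12}$ for all $u\in[L]^{3d}$.

\textit{Step 2: separating $\chi_0$ from $\chi_1$.}
If $q\chi_0(V(u))\ne0$, then $\|P(u)\|\ge1/r-B^{-12}>B/J$. Hence \eqref{eq:coef} equals $\EE\,G(u)U(u)+O(1/B)$, where
\[
  G(u):=\begin{cases}e\bigl(g_0\chi_0(V(u))\bigr)&\text{if }q\chi_0(V(u))=0,\\0&\text{otherwise,}\end{cases}
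  \qquad U(u):=F\bigl(q\chi_1(V(u))\bigr).
\]
The function $G$ on $\ZZ^{3d}$ has period $rq\le B^9$ in every coordinate. Let $\bar G$ be its mean over a period.

Extend $U$ by zero outside $[L]^{3d}$. On a line parallel to a coordinate axis, $q\chi_1(V(u))$ is a real affine function, and within the box it has absolute value at most $B^{-12}$. So $U$ has total variation $O(1)$ along each such line. Consequently, for $w\in[rq]^{3d}$,
\[
  \bigl|\EE\,G(u+w)U(u)-\EE\,G(u)U(u)\bigr|\le L^{-3d}\sum_{u\in\ZZ^{3d}}|U(u-w)-U(u)|=O(drq/L).
\]
Averaging over~$w$, we find that \eqref{eq:coef} equals $\bar G\cdot\EE\,U+O(1/B)$. Here $\EE\,U\in[0,1]$.

\textit{Step 3: the mean of $G$.}
Suppose first that the order of $\chi_0$ is coprime to~$q'$. Then $q\chi_0(V(u))=0$ implies $q''\chi_0(V(u))=0$, and hence $g_0\chi_0(V(u))=0$. So $G$ takes only the values $0$ and~$1$, and $\bar G\in[0,1]$.

Otherwise, some prime $p\mid q'$ divides the order of~$\chi_0$. The function $G(u)$ is the average of $e(\psi(V(u)))$ over the homomorphisms $\psi=(g_0+qj)\chi_0$ with $j\in[r]$. Since $p\nmid g_0+qj$, each such $\psi$ has a multiple $\psi'$ of order exactly~$p$. By \eqref{eq:V}, the mean of $e(\psi(V(u)))$ over $u_2$ modulo $rq$ is zero unless $\psi$, and therefore $\psi'$, vanishes on
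\[
  \OO_K\cdot\begin{pmatrix}u_1&u_1u_3\\1&u_3\end{pmatrix}.
\]
Let $\FF:=\OO_K/p\OO_K$, a field with $p^d$ elements. We can write
\[
  \psi'(x)=\frac1p\operatorname{Tr}_{\FF/\FF_p}\Bigl(\sum_{i,j}c_{ij}x_{ij}\Bigr)
\]
with $c_{ij}\in\FF$ not all zero. The vanishing of $\psi'$ on the displayed set means that
\[
  c_{11}u_1+c_{12}u_1u_3+c_{21}+c_{22}u_3=0\quad\text{in }\FF.
\]
This is a non-zero polynomial of degree at most~$2$, so it vanishes on at most a fraction $2p^{-d}$ of~$\FF^2$. Hence $|\bar G|\le2\eta$. In both cases (ii) follows.
\end{proof}

\subsection{The fields}
Let $d$ be an odd prime, $\zeta$ a primitive $d$th root of unity, and $(\cdot/\cdot)_d$ the power residue symbol of $\ZZ[\zeta]$. We use Eisenstein's reciprocity law \cite[Ch.~14, Theorem~1]{IR}: if $\alpha\in\ZZ[\zeta]$ is a non-unit with $\alpha\equiv1\pmod{(1-\zeta)^2}$, and $p\ne d$ is a rational prime coprime to~$\alpha$, then $(p/\alpha)_d=(\alpha/p)_d$.

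\begin{proof}[Proof of Lemma~\ref{lem:fields}]
Put $Z:=4^\lambda$. Choose $n_0,\dots,n_{d-2}\in[Z]$ independently and uniformly, and let
\[
  \alpha:=1+d\Bigl(dZ+\sum_in_i\zeta^i\Bigr).
\]
All conjugates of $\alpha$ have absolute value greater than~$1$ and at most $3d^2Z\le2^{4\lambda}$. So $\alpha$ is a non-unit, and its norm $N(\alpha)$ is at most $2^{4d\lambda}$. As $\alpha\equiv1\pmod d$, the reciprocity law applies, and $d\nmid N(\alpha)$.

The map $x\mapsto(x/\alpha)_d$ on rational integers is a Dirichlet character modulo $N(\alpha)$, of order $1$ or~$d$. Suppose that its order is~$d$, and let $f$ be its conductor. Then $f$ divides $N(\alpha)$ and is coprime to~$d$, so it is squarefree. The kernel of the character fixes a cyclic subfield $K_\alpha$ of degree~$d$ of the $f$th cyclotomic field. Being Galois of odd degree, $K_\alpha$ is real. A prime $p\nmid N(\alpha)$ splits completely in $K_\alpha$ if $(p/\alpha)_d=1$, and is inert otherwise.

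Since $f$ is squarefree, the primitive $f$th roots of unity form an integral basis of the cyclotomic field. Their sums over the cosets of the kernel, the Gaussian periods $\omega_1,\dots,\omega_d$, therefore form an integral basis of~$K_\alpha$. They add up to $\pm1$, so $|1|_1=d$. The singular values of the matrix of conjugates of the $\omega_i$ are absolute values of Gauss sums, namely $1$ and~$\sqrt f$. Hence the coordinate vector of an element has Euclidean length at most that of its vector of conjugates. All conjugates of $\omega_i\omega_j$ are at most $f^2$ in absolute value, so $|\omega_i\omega_j|_1\le df^2\le2^{9d\lambda}$. The basis is thus $2^{9d\lambda}$-bounded.

Fix a prime $p\in(18bd,2^\lambda]$. We say that $\alpha$ \textit{fails} for~$p$ if it is not coprime to~$p$ or if $(\alpha/p)_d=1$. If it does not fail, then by reciprocity $K_\alpha$ is defined and $p$ is inert in it.

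The residue of $\alpha$ in $\ZZ[\zeta]/(p)$ is within total variation distance $dp/Z$ of uniform. A uniform residue is a non-unit with probability at most $d/p$. Since $p$ is unramified in $\ZZ[\zeta]$, the Chinese remainder theorem shows that $(\cdot/p)_d$ is a homomorphism from the units onto the $d$th roots of unity. So $\alpha$ fails with probability at most
\[
  \frac{dp}Z+\frac dp+\frac1d\le\frac1{6b}.
\]

Draw $b\lambda$ independent copies of~$\alpha$. The probability that some prime in our range has at least $\lambda$ failures is at most
\begin{equation}\label{eq:union}
  2^\lambda\binom{b\lambda}{\lambda}(6b)^{-\lambda}\le(14/15)^\lambda<1.
\end{equation}
Fix an outcome in which every such prime has fewer than $\lambda$ failures, and let $\KK$ consist of those $K_\alpha$ which are defined. Given~$\Pi$, averaging yields a copy which fails for at most $|\Pi|/b<|\Pi|$ primes of~$\Pi$. Its field is as required.
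\end{proof}

\subsection{The protocol}
We return to the notation of Section~\ref{ssec:points}.

\begin{proof}[Proof of Theorem~\ref{thm:unit}(b)]
The players hold $(a,\xi)$ and $(a',\xi')$. Order each set $\KK(h)$. In each slot, the players find the first and the last $K$ with $\xi_{h,K}\ne\xi'_{h,K}$, if there is one, by binary search. This takes $O(\log b)$ equality tests. They perform each test with $O(\log b)$ bits and error at most $1/b$. If \eqref{eq:one} is violated, they reject.

Otherwise, they now know at most $k^2$ fields in which their inputs differ. The difference $\beta$ of the two sides of \eqref{eq:two} is an algebraic integer in the compositum $K^*$ of these fields. The degree of $K^*$ is at most $(36\rho)^{k^2}$, and the conjugates of $\beta$ have absolute value at most $2^{\rho^{O(1)}}$. So if $\beta\ne0$, its norm has at most $\rho^{C_1}$ prime factors, where $C_1$ depends only on~$k$.

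Suppose that, for some constant~$C_2$, at least $10\rho^{C_1}$ primes $p\le\rho^{C_2}$ split completely in~$K^*$. The players choose one of them at random, together with a homomorphism $\OO_{K^*}\to\FF_p$. The first player sends the images of~$a$ and of those $\xi_{h,K}$ at which the inputs differ, which takes $O(\log b)$ bits. The second player accepts if the image of $\beta$ is zero. The total error is at most $1/10+o(1)$.

It remains to choose $\KK_1,\dots,\KK_k$ so that this supposition holds for every~$K^*$. In the proof of Lemma~\ref{lem:fields}, draw all copies of $\alpha$, for all~$j$, independently. There are $O(\rho^2)$ of them. Let $\Sigma$ be the set of primes in $(p_0,\rho^{C_2}]$.

For distinct $p,p'\in\Sigma$, each $\alpha$ is within total variation distance $2^{-b}$ of uniform modulo $pp'$, because $Z\ge4^{cb}$. For a uniform residue, the events $(\alpha/p)_d=1$ and $(\alpha/p')_d=1$ are independent, and each has probability at least $1/(2d)\ge1/(72\rho)$.

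Fix at most $k^2$ of the copies, and count the primes $p\in\Sigma$ for which $(\alpha/p)_d=1$ holds for all of them. These primes split completely in the corresponding compositum. The count has mean $\mu\ge|\Sigma|(72\rho)^{-k^2}-o(1)$ and variance at most $\mu+o(1)$. By Chebyshev's inequality, it is less than $\mu/2$ with probability $O(1/\mu)$. There are $O(\rho^{2k^2})$ ways to fix the copies. So if $C_2$ is large enough, then with probability $1-o(1)$ all these counts exceed $10\rho^{C_1}$. By \eqref{eq:union}, the conclusion of Lemma~\ref{lem:fields} also holds for all $j$ with probability $1-o(1)$. We take an outcome with both properties.
\end{proof}

\subsection{A corollary}
The Boolean rank has several other meanings. The first statement below compares the two kinds of poset embeddings considered in~\cite{LT}.

\begin{corollary}
For every $\epsilon>0$ there is an $r$ such that the following hold for all large~$n$, with $M:=2^{(\log n)^{1/2-\epsilon}}$.
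\begin{enumerate}[(a)]
\item Some poset of at most $2n$ subspaces of $\RR^r$, ordered by inclusion, embeds into no Boolean lattice with fewer than $M$ atoms.
\item There is a polytope of dimension at most $r^2$ with at most $n$ vertices such that every combinatorially equivalent polytope has linear extension complexity at least~$M$.
\item There is a real $(n\times n)$-matrix of rank at most~$r$ such that every matrix $T'$ with the same support over a finite field~$\FF$ satisfies $|\FF|^{\rk T'}\ge M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $T(i,j)=u_i^\top v_j$ from the proof of Theorem~\ref{thm:main}, with $r=2m+2$. All $u_i$ and $v_j$ are non-zero.

(a) Consider the lines $\RR u_i$ and the hyperplanes $v_j^\perp$. In an embedding, each atom gives a rectangle, consisting of the lines whose image contains the atom and the hyperplanes whose image does not. The union of these rectangles is the support of~$T$.

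(b) Scale the $u_i$ to unit length, and take the convex hull of the matrices $u_iu_i^\top$. They lie on a sphere, so all of them are vertices. Column~$j$ defines a face, possibly empty, by the equation $v_j^\top Xv_j=0$. A vertex lies outside this face if and only if it lies outside some facet containing the face. Hence a rectangle cover of the vertex-facet non-incidences gives a cover of the support of $T$ of the same size. The least size of the former cover depends only on the combinatorial type, and it is a lower bound on the extension complexity~\cite{Yan,FKPT}.

(c) The matrix $T'$ has at most $|\FF|^{\rk T'}$ distinct rows, and each class of equal rows is covered by one rectangle.
\end{proof}

\section{Outlook}

We do not know whether the exponent $1/2$ is optimal, and we cannot exclude matrices of bounded rank with Boolean rank $n^{\Omega(1)}$. There is a heuristic reason why our construction stops where it does. To prevent every prime below $2^\rho$ from splitting in all of our fields, one should need about $\rho/\log\rho$ fields, and each field takes up at least $\rho$ bits of the index.

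The rank in Theorem~\ref{thm:main} depends on~$\epsilon$: the matrix $T$ has rank $O(\epsilon^{-2})$. Can one fixed rank give the exponent $1/2-o(1)$?

Lee and Theis work over an arbitrary subfield of the complex numbers, whereas our matrices need irrational entries. Is the Boolean rank of a \textit{rational} $(n\times n)$-matrix of bounded rank always polylogarithmic in~$n$? Fingerprinting gives this only when the entries have polylogarithmically many digits.

\end{document}
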